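# A short proof of the order conditions for W-methods in optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** Lang and Verwer gave conditions under which a W-method with positive weights, coupled with its discrete adjoint, is consistent of order one, two or three for smooth optimal control problems. We give a short, self-contained proof of their theorem. The third-order conditions force two weighted sums of squares to vanish, and after this only the weighted mean of the stages has to be expanded beyond first order. Two of the eleven conditions are not needed. The proof also shows that the third-order conditions with positive weights exclude A-stability. We therefore extend it to nonzero weights of either sign, where one condition has to be replaced.

**Mathematics Subject Classification** 34H05 · 49M25 · 65L05 · 65L06

## 1 Introduction

We consider the control problem

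$$\text{minimize } C(x(1))\quad\text{subject to}\quad x'(t)=f(x(t),u(t)),\quad u(t)\in U,\quad x(0)=x_0, \tag{1.1}$$

with states in $\mathbb R^d$ and a closed convex set $U\subset\mathbb R^m$. The costate $\psi$ is a row vector. Assume that near an optimal trajectory the Hamiltonian $\psi f(x,u)$ has a locally unique minimizer $u(x,\psi)\in U$. With

$$g(x,\psi)=f(x,u(x,\psi)),\qquad \phi(x,\psi)=-\psi\,\nabla_xf(x,u)\big|_{u=u(x,\psi)},$$

the first-order optimality conditions become

$$x'=g(x,\psi),\qquad \psi'=\phi(x,\psi),\qquad x(0)=x_0,\qquad \psi(1)=\nabla C(x(1)). \tag{1.2}$$

Discretizing (1.1) and then optimizing produces a scheme for (1.2), whose order may be lower than that of the integrator one started from.

Hager [3] found the additional order conditions for Runge–Kutta methods up to order four, and Bonnans and Laurent-Varin [1] reached higher orders by means of trees. Lang and Verwer [6] treated the W-methods of Steihaug and Wolfbrandt [7], in which an arbitrary matrix replaces the Jacobian. Their main result [6, Theorem 3.1] lists eleven conditions for order three. It is obtained by repeatedly substituting the stage equations and comparing Taylor coefficients, a calculation that they describe as lengthy and do not print.

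The closest written proof that we know is that of Herty, Pareschi and Steffensen [5, Theorem 3.1] for implicit–explicit Runge–Kutta methods. It invokes the order theory of additive Runge–Kutta schemes and verifies the coupling conditions in turn. Hager [3, Proposition 6.1] and Flaig [2, Theorem 3.2] showed that the additional Runge–Kutta conditions up to order four follow from the classical ones under Butcher's simplifying assumption $D(1)$.

We argue in the opposite direction. The conditions of Lang and Verwer, which include positivity of the weights, imply $D(1)$ and a companion identity for the coefficients of the arbitrary matrix. Given these identities, the theorem follows from Taylor's formula, with no order theory at all. The device of extracting a simplifying assumption from a vanishing sum of squares is classical for Runge–Kutta methods with positive weights; see [4, Sect. IV.13].

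Section 2 recalls the scheme, and Sect. 3 contains the entire proof. Sections 4 and 5 are supplements on the role of positivity.

## 2 Discrete optimal control problem

An $s$-stage W-method has weights $b_i$, a strictly lower triangular matrix $A=(\alpha_{ij})$, and a lower triangular matrix $\Gamma=(\gamma_{ij})$ with $\gamma_{ii}=\gamma$. The step from $t_n$ to $t_n+h$ uses an arbitrary matrix $T_n\in\mathbb R^{d\times d}$. For nonzero weights, define $\bar A=(\bar\alpha_{ij})$ and $\bar\Gamma=(\bar\gamma_{ij})$ by

$$\bar\alpha_{ij}=b_j-\frac{b_j\alpha_{ji}}{b_i},\qquad \bar\gamma_{ij}=-\frac{b_j\gamma_{ji}}{b_i}. \tag{2.1}$$

The object of study is the discrete optimality system with the stage controls eliminated [6, (2.23)–(2.28)]:

$$\begin{aligned}
x_{n+1}&=x_n+\sum_i b_i\,y_{ni}, &\qquad \psi_{n+1}&=\psi_n+h\sum_i b_i\,\phi(x_{ni},\xi_{ni}),\\
x_{ni}&=x_n+\sum_j\alpha_{ij}\,y_{nj}, &\xi_{ni}&=\psi_n+h\sum_j\bar\alpha_{ij}\,\phi(x_{nj},\xi_{nj})-h\sum_j\bar\gamma_{ij}\,\xi_{nj}T_n,\\
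y_{ni}&=h\,g(x_{ni},\xi_{ni})+hT_n\sum_j\gamma_{ij}\,y_{nj}.
\end{aligned}\tag{2.2}$$

Put $z=(x,\psi)$ and $\delta=(g,\phi)$, so that the differential equations in (1.2) read $z'=\delta(z)$. Following [6], we say that (2.2) has *order $p$* if one step started at $(x_n,\psi_n)=z(t_n)$ gives

$$z_{n+1}=z(t_n+h)+O(h^{p+1}).$$

The analysis in [6] assumes sufficient smoothness. For us it is enough that $\delta$ has a Lipschitz continuous second derivative near the solution, and we assume this throughout. As in [6], the constants in the $O$-terms may depend on a bound for $T_n$.

## 3 Order conditions

Let $c,\ r,\ \bar c,\ \bar r\in\mathbb R^s$ be the vectors of row sums of $A,\ \Gamma,\ \bar A,\ \bar\Gamma$. Products of stage vectors are taken entrywise, and a quantity that does not depend on the stage is identified with the constant stage vector. The remaining coefficients of [6] are

$$(\beta_{ij})=A+\Gamma-\gamma I,\qquad \beta=c+r-\gamma,\qquad \bar\beta=\bar c+\bar r .$$

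**Table 1** The conditions of [6]. All indices run from $1$ to $s$.

| Order | Number | Condition |
|---|---|---|
| 1 | A1 | $\sum b_i=1$, and all $b_i>0$ |
| 2 | A2 | $\sum b_ic_i=\frac12$ |
| | A3 | $\sum b_i\beta_i=\frac12-\gamma$ |
| 3 | A4 | $\sum b_ic_i^2=\frac13$ |
| | A5 | $\sum b_i\alpha_{ij}c_j=\frac16$ |
| | A6 | $\sum b_i\alpha_{ij}\beta_j=\frac16-\frac\gamma2$ |
| | A7 | $\sum b_i\beta_{ij}c_j=\frac16-\frac\gamma2$ |
| | A8 | $\sum b_i\beta_{ij}\beta_j=\frac16-\gamma+\gamma^2$ |
| | A9 | $\sum b_i\bar c_i^{\,2}=\frac13$ |
| | A10 | $\sum b_i\beta_i^2=\frac13$ |
| | A11 | $\sum b_i\bar\beta_i^{\,2}=\frac13$ |

For a stage vector $v$ with scalar or vector entries, write $\langle v\rangle=\sum_ib_iv_i$. Inserting (2.1) and interchanging the two summations gives

$$\langle Av\rangle=\langle(1-\bar c)v\rangle,\quad
\langle\bar Av\rangle=\langle(1-c)v\rangle,\quad
\langle\Gamma v\rangle=-\langle\bar rv\rangle,\quad
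\langle\bar\Gamma v\rangle=-\langle rv\rangle. \tag{3.1}$$

**Theorem 3.1** (Lang and Verwer) *Let $p\in\{1,2,3\}$. If the conditions of Table 1 up to order $p$ hold, including $b_i>0$, then the scheme (2.2) has order $p$ for every choice of $T_n$.*

The proof uses neither A8 nor A10.

*Proof* Write $T=T_n$. From now on, $z=(x,\psi)$ and its time derivatives are evaluated at $t_n$, and $\nabla\delta$, $\nabla^2\delta$ at $z(t_n)$. Thus

$$z''=\nabla\delta\,z',\qquad z'''=\nabla\delta\,z''+\nabla^2\delta(z',z').$$

With $k_i=y_{ni}/h$ and $Z_i=(X_i,\Xi_i)=(x_{ni},\xi_{ni})$, the scheme is

$$k=g(Z)+hT\,\Gamma k,\qquad X=x+hAk,\qquad \Xi=\psi+h\bar A\phi(Z)-h(\bar\Gamma\,\Xi)T, \tag{3.2}$$

$$z_{n+1}=z+h\langle\delta(Z)\rangle+h^2\big(T\langle\Gamma k\rangle,\,0\big), \tag{3.3}$$

where $g,\phi,\delta$ and $T$ act on each stage separately. At $h=0$, the equations (3.2) reduce to $Z=z$, $k=g(Z)$. By the implicit function theorem, for small $h$ they have a locally unique solution, and it satisfies $Z=z+O(h)$, $k=x'+O(h)$. One substitution yields

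$$X=x+hc\,x'+O(h^2),\qquad \Xi=\psi+h\bar c\,\psi'-h\bar r\,\psi T+O(h^2). \tag{3.4}$$

*Order one.* Since $\langle1\rangle=1$, (3.3) gives $z_{n+1}=z+hz'+O(h^2)$.

*Order two.* Conditions A2 and A3, together with (3.1) for $v=1$, give

$$\langle c\rangle=\langle\bar c\rangle=\tfrac12,\qquad \langle r\rangle=\langle\bar r\rangle=0. \tag{3.5}$$

Hence $\langle\Gamma k\rangle=\langle r\rangle x'+O(h)=O(h)$. By (3.4),

$$\langle\delta(Z)\rangle=z'+\nabla\delta\,\langle Z-z\rangle+O(h^2)=z'+\tfrac h2z''+O(h^2),$$

and (3.3) shows order two.

*Order three.* Condition A5 says $\langle Ac\rangle=\frac16$. Subtracting it from A6 and A7 leaves $\langle Ar\rangle=0$ and $\langle\Gamma c\rangle=0$. By (3.1) and (3.5), these three equations are

$$\langle c\bar c\rangle=\tfrac13,\qquad \langle r\bar c\rangle=0,\qquad \langle c\bar r\rangle=0. \tag{3.6}$$

In particular $\langle c\bar\beta\rangle=\frac13$. So A4, A9 and A11 give

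$$\langle(\bar c-c)^2\rangle=\langle(\bar\beta-c)^2\rangle=\tfrac13-\tfrac23+\tfrac13=0.$$

As the weights are positive, $\bar c=\bar\beta=c$, that is,

$$\bar c=c,\qquad \bar r=0. \tag{3.7}$$

Therefore $\langle\Gamma k\rangle=0$ by (3.1), and (3.4) gives

$$Z=z+hc\,z'+O(h^2),\qquad \delta(Z)=z'+hc\,z''+O(h^2).$$

We need one more order only for the mean of $Z$. Averaging (3.2) with the help of (3.1), we get

$$\begin{aligned}
\langle X-x\rangle&=h\langle(1-\bar c)\,g(Z)\rangle+h^2T\langle A\Gamma k\rangle,\\
\langle\Xi-\psi\rangle&=h\langle(1-c)\,\phi(Z)\rangle+h\langle r\,\Xi\rangle T.
\end{aligned}\tag{3.8}$$

Both terms containing $T$ are $O(h^3)$, because

$$\langle A\Gamma k\rangle=\langle Ar\rangle x'+O(h)=O(h),\qquad
\langle r\,\Xi\rangle=\langle r\rangle\psi+h\langle r\bar c\rangle\psi'+O(h^2)=O(h^2).$$

Consequently

$$\langle Z-z\rangle=h\big\langle(1-c)(z'+hc\,z'')\big\rangle+O(h^3)=\tfrac h2z'+\tfrac{h^2}6z''+O(h^3). \tag{3.9}$$

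Taylor's formula now gives

$$\begin{aligned}
\langle\delta(Z)\rangle&=z'+\nabla\delta\,\langle Z-z\rangle+\tfrac{h^2}2\langle c^2\rangle\,\nabla^2\delta(z',z')+O(h^3)\\
&=z'+\tfrac h2z''+\tfrac{h^2}6z'''+O(h^3),
\end{aligned}\tag{3.10}$$

and (3.3) shows order three. □

Written out, (3.7) says $\sum_ib_i\alpha_{ij}=b_j(1-c_j)$ and $\sum_ib_i\gamma_{ij}=0$ for all $j$. The first identity is $D(1)$, and the second is the companion mentioned in the introduction.

## 4 Stability

Lang and Verwer showed that no three-stage method with $\gamma\ne0$ meets their conditions [6, Theorem 5.1]. For positive weights, the number of stages is irrelevant.

**Corollary 4.1** *A W-method that satisfies A1–A11, including $b_i>0$, has $\gamma=0$ and is not A-stable.*

*Proof* Since $\Gamma$ is lower triangular, (2.1) gives $\bar r_s=-\gamma$. Hence $\gamma=0$ by (3.7). For $x'=\lambda x$ with $T_n=\lambda$ and $\zeta=h\lambda$, the stability function is $1+\zeta\,b^T(I-\zeta(A+\Gamma))^{-1}\mathbf 1$. As $A+\Gamma$ is nilpotent, this is a nonconstant polynomial, which is unbounded on the left half-plane. □

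This is consistent with the negative weight of the L-stable method ROS3WO constructed in [6]. It also makes weights of either sign worth treating.

## 5 W-methods with weights of either sign

Positivity entered Sect. 3 only in the deduction of (3.7). The statements for orders one and two, and the identities (3.5), (3.6) and (3.8), therefore hold for nonzero weights of either sign. For order three, A10 has to be replaced by

$$\sum b_i\,\bar c_i\,\bar\beta_i=\tfrac13. \tag{A10*}$$

This is the analogue of the mixed condition for implicit–explicit methods in [5, (3.4)].

**Theorem 5.1** *Let the weights be nonzero with $\sum b_i=1$, and let A2–A9 and A11 hold. Then (2.2) has order three for all smooth problems and all $T_n$ if and only if* (A10\*) *holds.*

*Proof* Since $\langle Ac\rangle=\frac16$ and $\langle Ar\rangle=\langle\Gamma c\rangle=0$, the left side of A8 equals $\frac16+\langle\Gamma r\rangle-\gamma+\gamma^2$. Thus A8 and (3.1) give

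$$\langle r\bar r\rangle=0. \tag{5.1}$$

Subtracting A9 from A11 gives $2\langle\bar c\bar r\rangle+\langle\bar r^2\rangle=0$. Hence (A10\*) is equivalent to each of the equations $\langle\bar c\bar r\rangle=0$ and $\langle\bar r^2\rangle=0$.

*Sufficiency.* The vectors $\bar c-c$ and $\bar r$ need no longer vanish, but they drop out of the means that we use. Indeed, (3.5), (3.6), A4, A9 and the two equations just stated give

$$\langle v(\bar c-c)\rangle=\langle v\bar r\rangle=0\qquad\text{for all } v\in V:=\operatorname{span}\{1,c,\bar c,\bar r\}.$$

By (3.4), $Z=z+h(cz'+e)+O(h^2)$ with $e=\big(0,\ (\bar c-c)\psi'-\bar r\,\psi T\big)$. Therefore

$$\langle v\,\delta(Z)\rangle=\langle v\rangle z'+h\langle vc\rangle z''+O(h^2)\qquad(v\in V), \tag{5.2}$$

$$\langle\nabla^2\delta(Z-z,Z-z)\rangle=h^2\langle c^2\rangle\nabla^2\delta(z',z')+O(h^3). \tag{5.3}$$

The terms containing $T$ in (3.8) are still $O(h^3)$: the only new contribution to $\langle r\,\Xi\rangle$ is $-h\langle r\bar r\rangle\psi T$, which vanishes by (5.1). Applying (5.2) with $v=1-\bar c$ and $v=1-c$, we recover (3.9). With (5.3), we recover (3.10). Finally, (5.1) and (5.2) with $v=\bar r$ give

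$$\langle\Gamma k\rangle=-\langle\bar rk\rangle=-\langle\bar r\,g(Z)\rangle-h\langle\bar rr\rangle Tx'+O(h^2)=O(h^2).$$

So (3.3) shows order three.

*Necessity.* Take $d=2$, $U=\mathbb R$, $f(x,u)=(u,\,u^2/2)^T$ and $C(x)=x^{(2)}-x^{(1)}$. Then $\phi=0$ and $u(x,\psi)=-\psi^{(1)}/\psi^{(2)}$. The exact solution has $\psi\equiv(-1,1)$ and $u\equiv1$, so $x^{(2)}$ increases by $h/2$ in one step.

Choose $T=\operatorname{diag}(1,0)$. By (3.2), $\Xi^{(2)}=1$, and the vector $w=-\Xi^{(1)}$ of stage controls satisfies

$$w=1-h\bar\Gamma w=1-h\bar r+h^2\bar\Gamma\bar r+O(h^3).$$

Since $\langle\bar r\rangle=0$ and $\langle\bar\Gamma\bar r\rangle=-\langle r\bar r\rangle=0$, the numerical increment of $x^{(2)}$ is

$$\tfrac h2\langle w^2\rangle=\tfrac h2+\tfrac{h^3}2\langle\bar r^2\rangle+O(h^4).$$

Order three thus forces $\langle\bar r^2\rangle=0$. □

**Remark 5.2** Positivity cannot be deleted from Theorem 3.1, so every proof of that theorem must use it. Let $b=(\frac16,\frac23,-\frac1{12},\frac14)$ and

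$$A=\begin{pmatrix}0&0&0&0\\ \frac12&0&0&0\\ 2&-1&0&0\\ -1&3&-1&0\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}1&0&0&0\\ -\frac67&1&0&0\\ -\frac67&0&1&0\\ \frac83&-\frac{16}3&\frac23&1\end{pmatrix}.$$

Then

$$c=(0,\tfrac12,1,1),\quad r=(1,\tfrac17,\tfrac17,-1),\quad \bar c=(\tfrac32,-\tfrac14,-2,1),\quad \bar r=(-2,1,1,-1).$$

The weights sum to one, and these vectors satisfy (3.5), (3.6), (5.1), A4 and A9–A11. So all of Table 1 holds except $b_3>0$. But $\langle\bar r^2\rangle=\frac32$, and the scheme fails to have order three for the problem used in the last proof.

**Remark 5.3** Evaluating the coefficients of ROS3WO [6, Table 3] gives $\sum b_i\beta_i^2\approx0.1596$, so that method does not satisfy A10 as printed. On the other hand,

$$\langle\bar r^2\rangle\approx0.002246-0.010381+0.001048+0.007087=0.000000,$$

in agreement with (A10\*). This is a numerical check only. Theorems 3.1 and 5.1 concern the scheme (2.2), which has one control per stage. They do not address the variant in [6, Sect. 5.2] in which two stages share a control.

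## 6 Summary and main conclusions

The order theorem of Lang and Verwer follows from two vanishing sums of squares and an expansion of the mean of the stages. Conditions A8 and A10 are not needed for it. With positive weights, its third-order conditions force $\gamma=0$, whatever the number of stages. With nonzero weights of either sign, the same averaging argument gives order three, provided that A8 is kept and A10 is replaced by (A10\*). As in [6], order means order of the local error for smooth problems.

## References

Statement and equation numbers for [2] and [5] refer to the arXiv versions.

1. Bonnans, J.F., Laurent-Varin, J.: Computation of order conditions for symplectic partitioned Runge–Kutta schemes with application to optimal control. Numer. Math. **103**, 1–10 (2006)
2. Flaig, T.G.: Implicit Runge–Kutta schemes for optimal control problems with evolution equations. Comput. Methods Appl. Math. (2023), doi:10.1515/cmam-2022-0097; arXiv:1311.0640
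3. Hager, W.W.: Runge–Kutta methods in optimal control and the transformed adjoint system. Numer. Math. **87**, 247–282 (2000)
4. Hairer, E., Wanner, G.: Solving Ordinary Differential Equations II, 2nd revised edn. Springer, Berlin (1996)
5. Herty, M., Pareschi, L., Steffensen, S.: Implicit–explicit Runge–Kutta schemes for numerical discretization of optimal control problems. SIAM J. Numer. Anal. **51**, 1875–1899 (2013); arXiv:1202.1166
6. Lang, J., Verwer, J.G.: W-methods in optimal control. Numer. Math. **124**, 337–360 (2013)
7. Steihaug, T., Wolfbrandt, A.: An attempt to avoid exact Jacobian and nonlinear equations in the numerical solution of stiff differential equations. Math. Comput. **33**, 521–534 (1979)
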